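# THE EXACT SIZE EXPONENT OF FAMILY-WISE SHARED-QUERY APPROXIMATION WITH SHALLOW COEFFICIENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared-query model represents a family of PDE solution operators by one query basis and task-dependent coefficients. The approximation theorem for SymOnet shows that one hidden GELU layer can produce these coefficients for every compact family, but it does not bound the size of that layer. We prove such a bound under the same assumption and for the same model. The bound depends on the metric entropy of the family and stays bounded as the sensor grid is refined. Suppose that the solution map is Lipschitz in the supremum norm, the entropy at radius $r$ is $O(r^{-\gamma})$, and $\exp(O(\varepsilon^{-\beta}))$ sensors resolve the inputs to accuracy $\varepsilon$. Then the worst-case logarithm of the size needed for accuracy $\varepsilon$ is
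$$\varepsilon^{-\gamma(1+\min\{\beta,\gamma\})},$$
up to powers of $\log(1/\varepsilon)$. Size accounts for both the number and the magnitude of the parameters. With no restriction on the sensors, the exponent is $\gamma+\gamma^2$. The matching lower bound holds for the one-dimensional eikonal equation on a suitable compact set of initial conditions.

## 1 INTRODUCTION

Operator networks in the tradition of Chen & Chen (1995) expand a PDE solution in a basis of query functions, with coefficients computed from samples of the input. SymOnet (Anonymous, 2027) shares that basis across a family of equations. Its Theorem 3.1, which we call the *SymOnet theorem*, gives error at most $\omega(e_h)+\varepsilon$ on any compact family, where $\omega(e_h)$ is the input discretization error. The coefficient network in its proof has one hidden layer, and the task enters only through the hidden biases. The theorem asserts that some finite width suffices.

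Quantitative results leave a wide gap at this level of generality. The standard constructions are exponential in the number of input coordinates (Mhaskar & Hahm, 1997; Weihs & Schaeffer, 2026). This is nearly optimal on smoothness balls. A general compact family, however, may need exponentially many sensors, and then such bounds are doubly exponential in a power of $1/\varepsilon$. The information-theoretic lower bound is $\exp(c\varepsilon^{-\gamma})$ for entropy exponent $\gamma$ (Lanthaler, 2024). How large must the coefficient network actually be?

We show that the answer is governed by the entropy at a finer scale than $\varepsilon$. With $H$ denoting metric entropy and $n$ the number of input coordinates, the logarithm of the worst-case size behaves like
$$H\!\left(\frac{\varepsilon}{\min\{\log n,\ H(\varepsilon)\}}\right).$$
**This paper makes three contributions.**

- **An explicit size bound for every compact family.** Theorem 3.1 makes the SymOnet theorem quantitative without adding a hypothesis or changing the model.
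- **The exact exponent.** Theorem 3.2 gives upper and lower bounds that agree up to logarithmic factors in $\log(\text{size})$, for all positive entropy and sensor exponents.
- **A mass-reduction argument.** The main tool approximates a soft conjunction of total weight $m$ on a union of $N$ cubes. It passes from $m$ to $m^{4/5}$ at a cost polynomial in $N$ and $m$, so only $O(\log\log m)$ steps are needed. This is what makes the two exponents meet.

## 2 RELATED WORK

The relevant literature concerns approximation rates for operators and the techniques used in our proofs.

**Approximation rates from single operators to operator families.** On smoothness balls of order $s$ in $d$ variables, Mhaskar & Hahm (1997) approximate Lipschitz functionals by shallow networks of log-size $O(\varepsilon^{-d/s}\log(1/\varepsilon))$. Song et al. (2023) obtain this order for deep ReLU networks. Weihs et al. (2025) give scaling laws for operator families. The closest quantitative work is Weihs & Schaeffer (2026), who improve those laws to log-size $O(\varepsilon^{-d}\log(1/\varepsilon))$ when tasks and inputs range over Lipschitz balls in at most $d$ variables. These rates rely on input smoothness, which the SymOnet theorem does not assume.

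For general compact sets, Lanthaler (2024) derives lower bounds on bit complexity from entropy, and Liu & Shen (2026) derive lower bounds on ReLU parameter counts from packing. Our results identify the additional cost of a single hidden layer. Rates for the random query features are a separate question, studied by Ming & Yu (2026).

**Techniques for shallow networks in the supremum norm.** We convert Fourier integrals to networks by the sampling method of Maurey and Barron (Barron, 1993). Our search procedure adapts the median mechanism of Roth & Roughgarden (2010), with exponential weights as in McSherry & Talwar (2007). Indyk (2001) uses coordinate decision trees for nearest-neighbor search in this norm.

Sampling at dyadic densities is familiar from probabilistic polynomials for OR (Beigel et al., 1991). Our recursion on rarely active tests is related to partial identification (Wigderson & Yehudayoff, 2012), and Lovett & Zhang (2015) prove a bound of the form $N^{O(\log\log N)}$ for a different problem about $N$ Boolean points.

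The lower bound combines averaging with Markov's polynomial inequality, following Nisan & Szegedy (1994) and Razborov (2003). Daniely (2017) proves depth separation under weight bounds, and Safran et al. (2024) do so for the maximum on a cube. Our hard set must also have small entropy at every scale.

## 3 METHODOLOGY

### 3.1 PROBLEM SETUP AND OVERVIEW

We use the setting of the SymOnet theorem, recalled in Appendix A.1. A task $\tau$ has a Euclidean code $\iota(\tau)$ and a solution operator $\mathcal G^*_\tau$ with values in $C(Q;\mathbb R^c)$. The admissible task–input pairs form a compact set $\mathcal E$. An input $a$ is observed through its grid values $A=S_ha\in\mathbb R^{n_h}$. The model is
$$
\widehat{\mathcal G}_\tau(A,q)=F_\tau(A)^\top\psi(q),\qquad
F_\tau(A)=W_{\rm out}\,\sigma\big(W_AA+W_{\rm task}\iota(\tau)+b\big)+b_{\rm out}\in\mathbb R^{p\times c},
\tag{1}
$$
where $\sigma$ is GELU and $\psi\in C(Q;\mathbb R^p)$ is the shared query basis.

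The **size** of the model is the least number $\mathsf S\ge2$ that bounds the hidden width, the basis dimension $p$, the number of nonzero parameters of $F$, their magnitudes, and $\|\psi\|_\infty$.

Write $|\cdot|$ for the maximum norm on Euclidean space, and set
$$K=\{(\iota(\tau),S_ha):(\tau,a)\in\mathcal E\}\subset\mathbb R^n .$$
Let $N(r)$ be the least number of closed balls of radius $r$, centered in $K$, that cover $K$. Put $H(r)=\log N(r)$.

The sampled target $g:K\to C(Q;\mathbb R^c)$ sends $(\iota(\tau),A)$ to the solution for the input reconstructed from $A$. Its modulus of continuity is
$$\varpi(r)=\sup\{\|g(z)-g(z')\|_\infty: z,z'\in K,\ |z-z'|\le r\}.$$
Fix $\Lambda\ge c$ that bounds both $|z|$ and $\|g(z)\|_\infty$ on $K$. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

### 3.2 CONSTRUCTION OF THE COEFFICIENT NETWORK

The basis approximates the solutions at the points of an $r$-net of $K$. The coefficients approximate a partition of unity concentrated near those points. We build it in three stages.

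**1) Median Search.** A randomized procedure compares the input with the coordinatewise median of the remaining net points. Each round either halves the candidates or stops. The probabilities of its possible outputs form the partition of unity.

**2) Mass Reduction.** The density of each run is a short product of coordinate ramps times $e^{-Z}$, where $Z$ is a weighted sum of ramps. We reduce the total weight of $Z$ repeatedly until $e^{-Z}$ has a low-degree expansion in the ramps. This bounds the Fourier norm of an approximate partition.

**3) GELU Realization.** Sampling frequencies turns the Fourier bound into a single hidden layer.

### 3.3 THEORETICAL ANALYSIS

**Theorem 3.1 (Family-wise shared-query approximation with explicit size).** *Let Assumption A.1 hold, and let $r,\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Put*
$$
n_*=\min\{n,N(r)^2\},\qquad
L=\Big\lceil\log_2\frac{60\Lambda\,n_*(1+H(r))}{\varepsilon}\Big\rceil,\qquad
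\mathcal H=H\Big(\frac r{4L}\Big)+L .
$$
*There are a coefficient network of the form (1), with $p=cN(r)$, and a finite number $M$ with the following property. With probability at least $1-\delta$ over $M$ Gaussian frequencies, some linear map of their Fourier features is a basis $\psi$ for which*
$$
\sup_{(\tau,a)\in\mathcal E}\big\|\widehat{\mathcal G}_\tau(S_ha,\cdot)-\mathcal G^*_\tau(a)\big\|_\infty\le\omega(e_h)+\varpi(11r)+\varepsilon
\tag{2}
$$
*and*
$$
\log\operatorname{size}(\widehat{\mathcal G})\le C\,\mathcal H\,\log^3(\mathcal H\Lambda/r).
\tag{3}
$$

Appendix A.6 contains the proof. Since $\varpi(r)\to0$ as $r\to0$, the SymOnet theorem follows.

To state the sharpness of (3), let $\gamma\in(0,\infty)$ and $\beta\in(0,\infty]$. Consider inputs on a unit cube, uniform grids, and reconstruction by multilinear interpolation. Give task–input pairs the metric $\max\{|\iota(\tau)-\iota(\tau')|,\|a-a'\|_\infty\}$. A compact family has **type $(\gamma,\beta)$** if, for some $C_1\ge1$:

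1. The solution map is $C_1$-Lipschitz on the set of admissible pairs and their interpolants.
2. For $0<r\le1$, the set $\mathcal E$ contains an $r$-net of at most $\exp(C_1r^{-\gamma})$ points.
3. For $0<\varepsilon\le1$, some grid has $e_h\le\varepsilon$ and $\log n_h\le C_1\varepsilon^{-\beta}$. For $\beta=\infty$, the bound on $n_h$ is omitted.

Let $\mathsf S(\varepsilon)$ be the infimum of the sizes of models (1) with uniform error at most $\varepsilon$. Any grid and any continuous basis are allowed.

**Theorem 3.2 (Exact size exponent).** *Let $\kappa=\min\{\beta,\gamma\}$.*

*(a) Every family of type $(\gamma,\beta)$ satisfies, for all sufficiently small $\varepsilon$,*
$$\log\mathsf S(\varepsilon)\le C'\varepsilon^{-\gamma(1+\kappa)}\log^3(1/\varepsilon).$$
*This bound is attained with a Gaussian Fourier basis as in Theorem 3.1.*

*(b) There is a family of type $(\gamma,\beta)$, given by the equation $\partial_tu=|\partial_xu|$ and one compact set of initial conditions, such that for all sufficiently small $\varepsilon$,*
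$$\log\mathsf S(\varepsilon)\ge c'\varepsilon^{-\gamma(1+\kappa)}\log^{-\gamma}(1/\varepsilon).$$
*The constants $C',c'>0$ depend on the family but not on $\varepsilon$.*

Appendix A.8 contains the proof.

## 4 DISCUSSIONS

The exponent grows linearly with $\beta$ and saturates at $\beta=\gamma$. Saturation occurs because $N(r)^2$ coordinates suffice to preserve all distances in an $r$-net. The network can ignore the other sensors.

In part (b), the difficult output is the maximum of the initial condition. A deep ReLU network computes the maximum of the samples with $O(n_h)$ units, so its log-size is $O(\varepsilon^{-\kappa})$. The larger cost therefore comes from having one hidden layer.

The results have four limitations:

- On full smoothness balls, the earlier bounds in Section 2 have a smaller logarithmic factor than (3).
- The lower bound accounts for parameter magnitudes. It does not bound width alone when weights are unrestricted.
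- The feature count $M$ is not estimated, since the assumptions give no rate of continuity in $q$.
- Like the SymOnet theorem, the results concern representation (1), not the full attention architecture or its training.

## 5 CONCLUSION

We bounded the size of the shared-query model for every family covered by the SymOnet theorem. For Lipschitz families of type $(\gamma,\beta)$, the worst-case exponent of the log-size is exactly $\gamma(1+\min\{\beta,\gamma\})$. The correct logarithmic factor, and the corresponding question for unrestricted weights, are left open.

## AI USE STATEMENT

An AI system produced the results, proofs and text of this paper. The proofs have not been formally verified, and no experiments are reported.

## REFERENCES

Anonymous. SymOnet: Expression-driven foundation model for multi-operator learning with data-free fine-tuning. Submission to *ICLR*, 2027.

Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

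Richard Beigel, Nick Reingold, and Daniel Spielman. The perceptron strikes back. In *Structure in Complexity Theory*, 1991.

Tianping Chen and Hong Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks*, 6(4):911–917, 1995.

Amit Daniely. Depth separation for neural networks. In *COLT*, 2017.

Piotr Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 63(4), 2001.

Samuel Lanthaler. Operator learning of Lipschitz operators: An information-theoretic perspective. *arXiv:2406.18794*, 2024.

Rui Liu and Jie Shen. Uniform approximation for operator learning on compact sets. *arXiv:2610.11709*, 2026.

Shachar Lovett and Jiapeng Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*, 2015.

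Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

Hrushikesh N. Mhaskar and Nahmwoo Hahm. Neural networks for functional approximation and system identification. *Neural Computation*, 9(1):143–159, 1997.

Pingbing Ming and Hao Yu. Spectral convergence of random feature method in multiple dimensions. *arXiv:2609.03401*, 2026.

Noam Nisan and Mario Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

Alexander A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.

Aaron Roth and Tim Roughgarden. Interactive privacy via the median mechanism. In *STOC*, 2010.

Itay Safran, Daniel Reichman, and Paul Valiant. How many neurons does it take to approximate the maximum? In *SODA*, 2024.

Linhao Song, Jun Fan, Di-Rong Chen, and Ding-Xuan Zhou. Approximation of nonlinear functionals using deep ReLU networks. *arXiv:2304.04443*, 2023.

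Adrien Weihs and Hayden Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. *arXiv:2605.22724*, 2026.

Adrien Weihs, Jingmin Sun, Zecheng Zhang, and Hayden Schaeffer. A deep learning framework for multi-operator learning: Architectures and approximation theory. *arXiv:2510.25379*, 2025.

Avi Wigderson and Amir Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.

## A DETAILED THEORETICAL ANALYSIS AND PROOFS

Appendices A.1–A.3 collect the setting and standard tools. Appendices A.4–A.6 prove the upper bound. Appendices A.7–A.8 construct the hard family and determine the exponent.

### A.1 PDE-Family Setting

The task space $\mathfrak P$ is compact, and $\iota$ embeds it in a Euclidean space. The input domain $D_a$ and query domain $Q\subset\mathbb R^{d_q}$ are compact. The following is the hypothesis of the SymOnet theorem.

**Assumption A.1.** The set $\mathcal E\subset\mathfrak P\times C(D_a;\mathbb R^{c_{\rm in}})$ is compact. On the sampled pairs there is a jointly continuous reconstruction $(\tau,A)\mapsto R_{h,\tau}A$ such that $\|a-R_{h,\tau}S_ha\|_\infty\le e_h$ on $\mathcal E$. The solution map $(\tau,a)\mapsto\mathcal G^*_\tau(a)\in C(Q;\mathbb R^c)$ is continuous on a compact set containing all admissible and reconstructed pairs.

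Let $\omega$ be the modulus of continuity of the solution map in $a$ on that set, taken uniformly over $\tau$. The map $g(\iota(\tau),A)=\mathcal G^*_\tau(R_{h,\tau}A)$ is continuous on $K$, and
$$
\|g(\iota(\tau),S_ha)-\mathcal G^*_\tau(a)\|_\infty\le\omega(e_h)\qquad((\tau,a)\in\mathcal E).
\tag{4}
$$

### A.2 Shared Query Basis

Let $\Phi_M(q)=(\sin 2\pi b_i^\top q,\ \cos2\pi b_i^\top q)_{i\le M}$, where the $b_i$ are independent $N(0,\sigma_B^2I)$ vectors and $\sigma_B>0$ is fixed. The next statement is Lemma A.3 of Anonymous (2027).

**Lemma A.2 (Fourier basis).** *For $\Psi\in C(Q;\mathbb R^p)$ and $\eta,\delta>0$, there is a finite $M$ such that, with probability at least $1-\delta$, some matrix $T$ satisfies $\|T\Phi_M-\Psi\|_\infty<\eta$.*

*Proof.* The infinite sequence $(b_i)$ is almost surely dense in $\mathbb R^{d_q}$. The closed span of its features then contains sines and cosines of all frequencies, and equals $C(Q)$ by Stone–Weierstrass. The events in the statement thus increase with $M$ to an event of probability one. □

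### A.3 Fourier Norm and GELU Realization

For $G(z)=\int e^{iw\cdot z}\,d\mu(w)$ on $\mathbb R^n$, let $\|G\|_{\mathcal A}$ be the total variation of the complex measure $\mu$. This norm dominates the supremum norm and is submultiplicative. Composition with an affine map does not increase it. All approximants $G$ below are real-valued.

**Lemma A.3 (Uniform sampling).** *Let $D\ge1$ and $0<\eta\le1$. Let $(Y_k,\xi_k)_{k\le T}$ be independent copies of $(Y,\xi)\in\mathbb C\times[-D,D]^n$, where $|Y|\le1$. If $T\ge(2nD/\eta)^C$, then with probability at least $3/4$,*
$$\sup_{|w|\le D}\Big|\frac1T\sum_kY_ke^{i\xi_k\cdot w}-\mathbb E\,Ye^{i\xi\cdot w}\Big|\le\eta .$$

*Proof.* Both functions of $w$ are $nD$-Lipschitz. It suffices to obtain error $\eta/2$ on a net of radius $\eta/(4nD)$, which needs at most $(5nD^2/\eta)^n$ points. At each point, Hoeffding's inequality for the real and imaginary parts bounds the failure probability by $4e^{-T\eta^2/32}$. Take a union bound. □

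**Lemma A.4 (GELU realization).** *Let $\Lambda,B\ge1$ and $0<\rho,\eta\le1$. There is a probability measure $\varsigma$ on $[-\rho,\rho]^n$ with the following property. Whenever $\|G\|_{\mathcal A}\le B$, some one-hidden-layer GELU network $F$ satisfies*
$$\sup_{|z|\le\Lambda}\Big|F(z)-\int G(z+x)\,d\varsigma(x)\Big|\le\eta .$$
*Its width and parameter magnitudes are at most $(2n\Lambda B/(\rho\eta))^C$.*

*Proof.* Put $\Omega=8nB/(\rho\eta)$. Let $\Xi$ have independent coordinates with the Fejér density $(1-\cos\Omega x)/(\pi\Omega x^2)$. Its characteristic function is supported in $[-\Omega,\Omega]^n$, and
$$\Pr(|\Xi|>\rho)\le\frac{4n}{\pi\Omega\rho}\le\frac{\eta}{6B}.$$
Let $\varsigma$ be the law of $\Xi$ conditioned on $|\Xi|\le\rho$. The integral in the statement differs from $\mathbb EG(z+\Xi)$ by at most $\eta/3$.

The function $\mathbb EG(z+\Xi)$ has Fourier norm at most $B$ and frequencies in $[-\Omega,\Omega]^n$. By Lemma A.3, it is within $\eta/3$ on $[-\Lambda,\Lambda]^n$ of an average of polynomially many cosines with amplitudes at most $B$. Their arguments lie in $[-D,D]$, where $D=n\Omega\Lambda+\pi$.

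On this interval, piecewise linear interpolation approximates the cosine within $\eta/(6B)$ by a constant and $O(DB/\eta)$ ReLUs, with coefficients of magnitude at most $2$. Since $|\sigma(y)-y_+|\le1$ for all $y$, replacing $y_+$ by $\sigma(\vartheta y)/\vartheta$ costs at most $1/\vartheta$ per unit. Taking $\vartheta=CDB^2/\eta^2$ completes the proof. □

### A.4 Soft Conjunctions and Mass Reduction

Fix $0<\rho\le1\le\Lambda$ and a nonempty set $X\subset[-\Lambda,\Lambda]^n$ of at most $N$ points. Put
$$U_x=\{z:|z-x|\le2\rho\},\qquad U=\bigcup_{x\in X}U_x .$$

**Tests.** A *test* is a pair $\zeta=(\mathbf e,j)$, where $\mathbf e$ is one of the $2n$ signed coordinate vectors and $j\in\mathbb Z$. Its ramp is
$$\phi_\zeta(z)=\min\{1,(\mathbf e\cdot z/\rho-j)_+\}.$$
Every ramp agrees on $U$ with a function of Fourier norm at most
$$\chi=3\sqrt{\Lambda/\rho}.$$
This is clear if it equals $1$ throughout $U$. Otherwise its argument is at most $D=7\Lambda/\rho$ on $U$. On $(-\infty,D]$ the ramp profile equals $1_{[0,1]}*1_{[0,D]}$, whose Fourier norm is at most $\sqrt D$ by Cauchy–Schwarz and Plancherel.

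Call $(\mathbf e,j)$ *active* at $x\in X$ if $j<\mathbf e\cdot x/\rho+2$. Call it *saturated* at $x$ if its ramp equals $1$ on $U_x$. An inactive test vanishes on $U_x$. If $(\mathbf e,j)$ is active at $x$, then $(\mathbf e,j-5)$ is saturated at $x$.

**Balanced weights.** A nonnegative summable weight $\lambda$ on the tests is *balanced* if
$$\lambda(\mathbf e,j+1)\le2\lambda(\mathbf e,j)\quad\text{for all }\mathbf e,j.$$
Balanced weights form a convex cone. They remain balanced after multiplication by a $[0,1]$-valued function that is nonincreasing in $j$.

Write $Z_\lambda=\sum_\zeta\lambda(\zeta)\phi_\zeta$, and let $\lambda[x]$ be the total weight of the tests active at $x$. Shifting $j$ by five shows that a balanced weight satisfies
$$
\lambda\{\zeta:\zeta\text{ is saturated at }x\}\ge\frac{\lambda[x]}{32},
\qquad
Z_\lambda\ge\frac{\lambda[x]}{32}\ \text{ on }U_x .
\tag{5}
$$

**An approximation seminorm.** Let $C_2\ge200$ be a sufficiently large absolute constant. For an integer $s\ge C_2\log(2N\chi)$, set
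$$m_0=\chi s^4,\qquad B_0=\exp(9s\log^2m_0),\qquad\eta_0=e^{-s/130}.$$
Then $m_0\ge2^{20}$ and, by the choice of $C_2$, $4N\log m_0\le e^{s/130}$. For $f\in C(U)$, define
$$\|f\|_*=\inf_G\max\Big\{\frac{\|G\|_{\mathcal A}}{B_0},\ \frac{\|f-G\|_{C(U)}}{\eta_0}\Big\}.$$
This is a seminorm, and
$$
\|f\|_*\le\|f\|_{C(U)}/\eta_0,\qquad\|\phi_\zeta f\|_*\le\chi\|f\|_* .
\tag{6}
$$
In particular it is continuous, so its triangle inequality extends to $C(U)$-valued integrals. Define
$$\mathcal N(m)=\max\big\{1,\ \sup\{\|e^{-Z_\lambda}\|_*:\lambda\text{ balanced},\ \|\lambda\|_1\le m\}\big\}.$$

**Lemma A.5 (Small mass).** *We have $\mathcal N(m_0)=1$.*

*Proof.* The case $\lambda=0$ is immediate, so let $0<\|\lambda\|_1\le m_0$. Draw independent tests $\zeta_1,\zeta_2,\dots$ from $\lambda/\|\lambda\|_1$, and an independent Poisson variable $J$ of mean $\|\lambda\|_1$. Then
$$e^{-Z_\lambda}=\mathbb E\prod_{i\le J}(1-\phi_{\zeta_i}).$$
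Divide the indices into blocks $\mathcal I_k=\{2^k,\dots,2^{k+1}-1\}$. We consider only blocks with $2^k\le4m_0$, of which there are at most $3\log m_0$.

Call $(x,k)$ *bad* if no test before block $k$ is saturated at $x$, while more than $s$ tests in block $k$ are active at $x$. This is impossible for $k=0$. For $k\ge1$, put $\vartheta=\lambda[x]/\|\lambda\|_1$. At least $2^{k-1}$ tests precede the block. Independence, (5), and the exponential Markov inequality give
$$
\Pr\{(x,k)\text{ is bad}\}\le e^{-\vartheta2^k/64}\Big(\frac{65}{64}\Big)^{-s}\Big(1+\frac\vartheta{64}\Big)^{2^k}\le e^{-s/65}.
$$
Also $\Pr(J>4m_0)\le e^{m_0}2^{-4m_0}\le e^{-s}$. Let $\mathcal O$ be the event that $J\le4m_0$ and no pair is bad. Then
$$\Pr(\mathcal O^c)\le4N(\log m_0)e^{-s/65}\le\eta_0 .$$

Truncate the product in each block at degree $s$:
$$T_k=\sum_{I\subset\mathcal I_k\cap\{1,\dots,J\},\ \#I\le s}(-1)^{\#I}\prod_{i\in I}\phi_{\zeta_i}.$$
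On $\mathcal O$, we claim that $\prod_kT_k=\prod_{i\le J}(1-\phi_{\zeta_i})$ on $U$. Fix $x\in X$ and consider the first $J$ tests. Up to and including the first block containing one of them that is saturated at $x$, each block has at most $s$ active tests. Its truncation is therefore exact on $U_x$. If such a saturated test exists, both products vanish on $U_x$. If none exists, every truncation is exact there.

Each $T_k$ agrees on $U$ with a function of Fourier norm at most $(1+4m_0\chi)^s\le m_0^{3s}$. Hence $\mathbb E[1_{\mathcal O}\prod_kT_k]$ agrees on $U$ with a function of Fourier norm at most $B_0$. It differs from $e^{-Z_\lambda}$ by at most $\Pr(\mathcal O^c)\le\eta_0$. □

**Lemma A.6 (Mass reduction).** *For $m\ge m_0$,*
$$
\mathcal N(m)\le3N^{12}m^3\,\mathcal N(m^{4/5}).
\tag{7}
$$
*Consequently, for every $m\ge16$,*
$$
\mathcal N(m)\le(2N)^{60\log\log m}\,m^{15}.
\tag{8}
$$
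*The right side of (8) does not depend on $s$.*

*Proof.* Fix a balanced $\lambda$ with $\|\lambda\|_1\le m$, and put
$$\alpha=m^{-1/4},\qquad E=e^{-\alpha Z_\lambda},\qquad X_0=\{x\in X:\lambda[x]\le m^{1/2}\}.$$
By (5) and $m^{1/4}\ge s$,
$$
E\le e^{-m^{1/4}/32}\le\eta_0\quad\text{on }U_x\text{ for every }x\in X\setminus X_0 .
\tag{9}
$$

*An exact expansion on the remaining cubes.* For $Y\subset X_0$ and balanced $\mu\le\lambda$, we construct $V[\mu,Y]\in C(U)$ that equals $e^{-Z_\mu}$ on $\bigcup_{x\in Y}U_x$. Set $V[\mu,\varnothing]=0$.

For nonempty $Y$, let $Y_\zeta$ be the set of points of $Y$ at which $\zeta$ is active. Let
$$\mathcal D=\{\zeta:\#Y_\zeta\ge\alpha\,\#Y\}.$$
The indicator of $\mathcal D$ is nonincreasing in $j$. Therefore
$$\mu_t=\mu1_{\mathcal D}+t\mu1_{\mathcal D^c},\qquad0\le t\le1,$$
is balanced and at most $\lambda$. Double counting gives
$$
\|\mu_0\|_1\le\frac1{\alpha\,\#Y}\sum_{x\in Y}\mu[x]\le m^{3/4}.
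\tag{10}
$$
Differentiating $e^{-Z_{\mu_t}}$ in $t$ yields
$$
e^{-Z_\mu}=e^{-Z_{\mu_0}}-\int_0^1\sum_{\zeta\notin\mathcal D}\mu(\zeta)\,\phi_\zeta\,e^{-Z_{\mu_t}}\,dt .
$$
Accordingly, define
$$
V[\mu,Y]=e^{-Z_{\mu_0}}-\int_0^1\sum_{\zeta\notin\mathcal D}\mu(\zeta)\,\phi_\zeta\,V[\mu_t,Y_\zeta]\,dt .
\tag{11}
$$
The recursion terminates because $\#Y_\zeta<\alpha\,\#Y$ for $\zeta\notin\mathcal D$. Since $\mathcal D$ depends only on $Y$, induction shows that $V[\mu,Y]$ is bounded and continuous in $\mu\in\ell^1$. The integrals are thus well defined.

Let $x\in Y$. If $x\notin Y_\zeta$, then $\phi_\zeta=0$ on $U_x$. If $x\in Y_\zeta$, then $V[\mu_t,Y_\zeta]=e^{-Z_{\mu_t}}$ on $U_x$ by induction. Hence $V[\mu,Y]=e^{-Z_\mu}$ on $U_x$.

*Bounds for the expansion.* We claim that $\#Y<\alpha^{-k}$ implies
$$
\|V[\mu,Y]\|_{C(U)}\le m^{3k},\qquad\|E\,V[\mu,Y]\|_*\le m^{3k}\mathcal N(m^{4/5}).
\tag{12}
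$$
This holds for empty $Y$, and hence for $k=0$. For the induction step, the first term of (11), multiplied by $E$, is $e^{-Z_{\alpha\lambda+\mu_0}}$. Its weight is balanced and, by (10), has mass at most $2m^{3/4}\le m^{4/5}$. For the other terms, use the induction hypothesis and (6). Both bounds follow from
$$1+m\chi\,m^{3(k-1)}\le m^{3k}.$$

*Conclusion.* Take $V=V[(1-\alpha)\lambda,X_0]$ and $k=\lfloor4\log N/\log m\rfloor+1$. Then $\#X_0<\alpha^{-k}$ and $m^{3k}\le N^{12}m^3$. The difference
$$e^{-Z_\lambda}-EV=E\big(e^{-(1-\alpha)Z_\lambda}-V\big)$$
vanishes on the cubes centered in $X_0$. By (9) and (12), its magnitude is at most $\eta_0(1+m^{3k})$ on the other cubes. Equations (6) and (12) now give (7).

For $m\le m_0$, (8) follows from Lemma A.5. For $m>m_0$, iterate (7) until the mass is at most $m_0$. This takes at most $5\log\log m$ steps, and the exponents of $m$ sum to at most $3\sum_{i\ge0}(4/5)^i=15$. Lemma A.5 then gives (8). □

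### A.5 Coefficient Approximation by Median Search

**Proposition A.7 (A partition of unity with small Fourier norm).** *Let $K'\subset[-\Lambda,\Lambda]^n$ be nonempty, $0<r\le1\le\Lambda$, and $0<\eta\le1/10$. Let $y_1,\dots,y_{N_0}\in K'$ be an $r$-net, and put $R=\lfloor\log_2N_0\rfloor+1$. Choose an integer $L$ with $2^L\ge3nR/\eta$, and set $\rho=r/(4L)$. Let $X\subset K'$ be a $\rho$-net of at most $N$ points, where $N\ge N_0$. Define $U$ as in Appendix A.4, and put*
$$\mathcal H=\log N+L,\qquad\ell=\log(\mathcal H\Lambda/r).$$
*There are continuous functions $\pi_1,\dots,\pi_{N_0}\ge0$ on $U$ that sum to one, and functions $G_1,\dots,G_{N_0}$, such that for all $z\in U$,*
$$
\sum_{i:\,|z-y_i|>8r}\pi_i(z)\le\eta,\qquad
\sum_i|G_i(z)-\pi_i(z)|\le2\eta,\qquad
\max_i\|G_i\|_{\mathcal A}\le e^{C\mathcal H\ell^3}.
\tag{13}
$$

*Proof.* **The search.** For a nonempty $I\subset\{1,\dots,N_0\}$, let $v_I$ be a coordinatewise median of $(y_i)_{i\in I}$. For each signed coordinate vector $\mathbf e$, the set
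$$I_{\mathbf e}=\{i\in I:\mathbf e\cdot y_i>\mathbf e\cdot v_I\}$$
has at most $\#I/2$ elements. Define
$$
j_{I,\mathbf e}=\Big\lceil\frac{\mathbf e\cdot v_I+2r}{\rho}\Big\rceil,\qquad
\lambda_I(\mathbf e,j)=2^{\,j-j_{I,\mathbf e}-L}\,1\{j\le j_{I,\mathbf e}+2L\},
$$
and put $\lambda_\varnothing=0$. These weights are balanced and have mass at most $4n2^L$.

Given $z\in U$, start with $I=\{1,\dots,N_0\}$. In each round, give every test $\zeta$ a fresh independent exponential clock of rate $\lambda_I(\zeta)\phi_\zeta(z)$. Then proceed as follows.

- If the first clock rings by time $1$, record its test $(\mathbf e,j)$ and its time. Replace $I$ by $I_{\mathbf e}$ and begin another round.
- Otherwise stop. Output the index of a net point nearest to $v_I$, using a fixed rule for ties. If $I$ is empty, output $1$.

There are at most $R$ rounds with nonempty $I$. Let $\pi_i(z)$ be the probability of output $i$.

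**Accuracy.** Choose $i_*$ with $|z-y_{i_*}|\le r+2\rho\le2r$. Call a test *premature* in a round if $j<j_{I,\mathbf e}$. The premature tests have total weight $2n2^{-L}$, which bounds the probability that one is recorded in that round. If any other test is recorded, then $\mathbf e\cdot z>\mathbf e\cdot v_I+2r$, so $i_*$ is not removed from $I$.

Suppose that $|z-v_I|>3r$. Since $\rho(2L+2)\le r$, some test $(\mathbf e,j_{I,\mathbf e}+2L)$ has value $1$ at $z$. Its weight is $2^L$, so the search stops in this round with probability at most $e^{-2^L}\le2^{-L}$.

Thus, outside an event of probability at most $R(2n+1)2^{-L}\le\eta$, the search stops with $I\ne\varnothing$ and $|z-v_I|\le3r$. In that case $|y_{i_*}-v_I|\le5r$, so the output point is within $8r$ of $z$. This proves the first inequality in (13).

**Transcripts.** A transcript is the recorded list $\mathbf x=((\zeta_1,t_1),\dots,(\zeta_k,t_k))$, with $0\le k\le R$. It determines the successive weights $\lambda_1,\dots,\lambda_{k+1}$ and the output. Give the transcripts the finite measure
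$$d\mathsf m=\prod_{l\le k}\lambda_l(\zeta_l)\,dt_l,$$
with counting measure on the tests and mass one on the empty transcript. This measure does not depend on $z$. The search at $z$ has density
$$
P_{\mathbf x}(z)=\Big(\prod_{l\le k}\phi_{\zeta_l}(z)\Big)e^{-Z_{\lambda_{\mathbf x}}(z)},\qquad
\lambda_{\mathbf x}=\sum_{l\le k}t_l\lambda_l+\lambda_{k+1}.
$$
The weight $\lambda_{\mathbf x}$ is balanced and has mass at most $4nR2^L\le m$, where $m=4^L$. By (6) and (8), every admissible $s$ gives
$$
\|P_{\mathbf x}\|_*\le\chi^R(2N)^{60\log\log m}m^{15}.
\tag{14}
$$

**Discarding unlikely transcripts.** Put $T=64(R+\log(1/\eta))$. For $x\in X$, let $\mathcal T_x$ consist of the transcripts whose tests are all active at $x$ and which satisfy $\sum_{l\le k}t_l\lambda_l[x]\le T$. At every step,
$$\sum_{\zeta\text{ active at }x}\lambda_l(\zeta)\int_0^1e^{-t\lambda_l[x]}\,dt\le1.$$
On $\mathcal T_x$ we have $1\le e^T\prod_le^{-t_l\lambda_l[x]}$. Integrating from the last step backwards, and summing over lengths, gives
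$$
\mathsf m(\mathcal T_x)\le(R+1)e^T .
\tag{15}
$$

Now run the search at $z\in U_x$. Almost surely, all recorded tests are active at $x$. Given the past, the contribution $t_lZ_{\lambda_l}(z)$ of a round, taken to be zero if nothing is recorded, is dominated by an exponential variable of mean one. Hence
$$\mathbb E\exp\Big(\tfrac12\sum_{l\le k}t_lZ_{\lambda_l}(z)\Big)\le2^R .$$
By (5), the transcript lies outside $\mathcal T_x$ with probability at most $2^Re^{-T/64}\le\eta$.

Let $\pi_i^0$ be the integral of $P_{\mathbf x}$ over the transcripts in $\bigcup_x\mathcal T_x$ with output $i$. We have shown that $\sum_i|\pi_i-\pi_i^0|\le\eta$ on $U$. Equations (14) and (15) give
$$
\|\pi_i^0\|_*\le\Gamma:=N(R+1)e^T\chi^R(2N)^{60\log\log m}m^{15}.
$$

**Choice of $s$.** The number $\Gamma$ does not depend on $s$. Take $s=\lceil C_2\log(2\Gamma N_0/\eta)\rceil$, which is admissible in Appendix A.4. By the definition of $\|\cdot\|_*$, there are $G_i$ with
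$$\|G_i\|_{\mathcal A}\le2\Gamma B_0,\qquad\|G_i-\pi_i^0\|_{C(U)}\le2\Gamma\eta_0\le\eta/N_0 .$$
This proves the second inequality in (13).

Finally, $R$, $T$, $\log m$ and $\log(N_0/\eta)$ are $O(\mathcal H)$, while $\log\chi$ and $\log\log m$ are $O(\ell)$. Therefore $\log\Gamma$ and $s$ are $O(\mathcal H\ell)$, and $\log m_0=O(\ell)$. It follows that $\log(2\Gamma B_0)=O(\mathcal H\ell^3)$. □

### A.6 Proof of Theorem 3.1

*Proof.* Let $z_1,\dots,z_{N_0}$ be an $r$-net in $K$, with $N_0=N(r)$. For each pair of net points, select a coordinate attaining their distance. If $N_0=1$, select any coordinate. Let $\Pi$ be the projection onto the selected coordinates, of which there are $n'\le n_*$. Put $y_i=\Pi z_i$.

The projection preserves distances between net points. Comparing $z\in K$ with a nearest net point therefore gives
$$
|z-z_i|\le|\Pi z-y_i|+2r .
\tag{16}
$$

Set $\eta=\varepsilon/(10\Lambda)$. Since $R\le2(1+H(r))$, the integer $L$ of the theorem satisfies $2^L\ge3n'R/\eta$. Apply Proposition A.7 to $K'=\Pi K\subset\mathbb R^{n'}$, taking for $X$ the projection of a minimal $\rho$-net of $K$, and $N=N(\rho)$. Note that $U\supset K'+[-\rho,\rho]^{n'}$.

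Apply Lemma A.4 to every $G_i$, with tolerance $\eta/N_0$ and a common bound $B=e^{C\mathcal H\ell^3}$. This gives networks $F_i$ and one measure $\varsigma$. For $z\in K$, the numbers
$$\bar\pi_i(z)=\int\pi_i(\Pi z+x)\,d\varsigma(x)$$
form a probability vector. By (13), (16) and $\rho\le r$,
$$
\sum_i|F_i(\Pi z)-\bar\pi_i(z)|\le3\eta,\qquad
\sum_{i:\,|z-z_i|>11r}\bar\pi_i(z)\le\eta .
\tag{17}
$$

Apply Lemma A.2 to the $cN_0$ components of $g(z_1),\dots,g(z_{N_0})$. With probability at least $1-\delta$, it gives functions $\psi_i:Q\to\mathbb R^c$, with components in the feature span, such that $\|\psi_i-g(z_i)\|_\infty\le\eta$. In particular $\|\psi_i\|_\infty\le2\Lambda$. Define
$$\widehat{\mathcal G}_\tau(A,q)=\sum_iF_i\big(\Pi(\iota(\tau),A)\big)\,\psi_i(q).$$
To write this in the form (1), concatenate the hidden layers, stack the components of the $\psi_i$ as $\psi$, and stack the matrices $F_iI_c$ as $F_\tau$. For $z=(\iota(\tau),A)\in K$, (17) gives
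$$
\|\widehat{\mathcal G}_\tau(A,\cdot)-g(z)\|_\infty
\le6\Lambda\eta+\eta+\sum_i\bar\pi_i(z)\|g(z_i)-g(z)\|_\infty
\le\varpi(11r)+9\Lambda\eta .
$$
Together with (4), this proves (2).

The size is at most $(2n'\Lambda N_0B/(\rho\eta))^C$. The logarithms of $n'$, $\Lambda$, $N_0$ and $1/\eta$ are $O(\mathcal H)$, and $\log(1/\rho)=O(\ell)$. This proves (3). □

### A.7 A Small Set on Which the Maximum Is Hard

We use Markov's polynomial inequality: a real polynomial of degree at most $k$, bounded in magnitude by $B'$ on an interval of length $\Delta$, has derivative bounded in magnitude by $2k^2B'/\Delta$ on that interval. Write $f(z)=\max_iz_i$.

**Proposition A.8 (Tree construction).** *Let $d\ge16$ be even, and let $k\ge1$ and $b\ge32k^2d^3$ be integers. Put $n=(2b)^d$. There is a set $K^\sharp\subset[-d-1,d+1]^n$ such that:*

1. *It has at most $(nd2^k)^C$ points.*
2. *It lies in a union of at most $n$ balls of radius $2$.*
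3. *Every $G$ with $\|G\|_{\mathcal A}\le2^k$ satisfies $\max_{K^\sharp}|G-f|\ge d/8$.*

*Proof.* **A tree with noise.** Let $\Sigma=\{1,\dots,b\}\times\{\pm1\}$, and index the coordinates by the words $\bar u\in\Sigma^d$. For a word $u$ of length less than $d$ and $j\le b$, define $v_{u,j}\in\mathbb R^n$ by
$$v_{u,j}(\bar u)=\begin{cases}\epsilon,&\bar u\text{ begins with }u(j,\epsilon),\quad\epsilon=\pm1,\\0,&\text{otherwise.}\end{cases}$$
Put $x_\varnothing=0$ and $x_{u(j,\epsilon)}=x_u+\epsilon v_{u,j}$. Then $|x_u|$ is at most the length of $u$, and $x_{\bar u}(\bar u)=d$ for each full word $\bar u$.

With independent uniform signs $\epsilon_{u,j}$, let
$$\Xi=\frac1d\sum_{u,j}\epsilon_{u,j}v_{u,j}.$$
Each coordinate receives exactly $d$ terms, so $|\Xi|\le1$. Independently of $\Xi$, let $Y_{u,\alpha}=\sum_j\xi_jv_{u,j}$. Here the $\xi_j$ are independent and take the values $0,1,-1$ with probabilities $1-\alpha,\alpha/2,\alpha/2$. The summands have disjoint supports, so $|Y_{u,\alpha}|\le1$.

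Let $K^\circ$ be the finite set of all possible values of $x_u+Y_{u,\alpha}+\Xi$, for $u$ of length less than $d$. It lies in $d^{-1}\mathbb Z^n\cap[-d-1,d+1]^n$ and satisfies property 2. It contains every value of $x_u+\Xi$, including those for full words.

**No approximation on $K^\circ$.** Suppose that $\|G\|_{\mathcal A}\le2^k$ and $|G-f|\le d/4$ on $K^\circ$. Let $\mu$ be the measure representing $G$, and write $\theta_{u,j}=w\cdot v_{u,j}$. The polynomial $P_u(\alpha)=\mathbb EG(x_u+Y_{u,\alpha}+\Xi)$ equals
$$
\int e^{iw\cdot x_u}\prod_j\big(1-\alpha(1-\cos\theta_{u,j})\big)\prod_{u',j}\cos(\theta_{u',j}/d)\,d\mu(w).
$$
Put $y=\sin^2(\theta/d)$. Since $d/2$ is an integer, $|\sin(\theta/2)|\le(d/2)|\sin(\theta/d)|$, and hence $1-\cos\theta\le d^2y/2$. For complex $\alpha$ with $|\alpha|\le d^{-2}$, it follows that
$$|1-\alpha(1-\cos\theta)|\,|\cos(\theta/d)|\le(1+y/2)\sqrt{1-y}\le1 .$$
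Thus $|P_u|\le2^k$ on that disk.

By Cauchy's estimates, the degree-$k$ Taylor polynomial of $P_u$ at zero differs from $P_u$ by at most $1$ on $[0,1/(2d^2)]$. On this interval, $P_u$ is an average of values of $G$ on $K^\circ$. The Taylor polynomial is therefore bounded there by $(d+1)+d/4+1\le2d$. Markov's inequality gives
$$|P_u'(0)|\le8k^2d^3 .$$

Set $\overline G_u=\mathbb EG(x_u+\Xi)$. Differentiating the product law of the $\xi_j$ gives
$$P_u'(0)=b\Big(\frac1{2b}\sum_{(j,\epsilon)\in\Sigma}\overline G_{u(j,\epsilon)}-\overline G_u\Big).$$
Average over the words of each length and sum over the $d$ levels. This yields
$$\frac1n\sum_{\bar u}\overline G_{\bar u}-\overline G_\varnothing\le\frac{8k^2d^4}b\le\frac d4 .$$
However, $f(\Xi)\le1$ and $f(x_{\bar u}+\Xi)\ge d-1$. The left side is therefore at least $d/2-2>d/4$, a contradiction.

**Passing to a small subset.** In $\mathbb R^{K^\circ}$, separate the convex set of restrictions of $\{G:\|G\|_{\mathcal A}\le2^k\}$ from the open ball of radius $d/4$ about $f$. We obtain a real signed measure $\nu$ of total variation one such that $\nu(G)\le\nu(f)-d/4$ for all these $G$. Taking $G(z)=2^k\cos(w\cdot z+\vartheta)$ shows that
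$$2^k\|\widehat\nu\|_\infty\le\nu(f)-d/4,\qquad\text{where }\widehat\nu(w)=\sum_z\nu(z)e^{iw\cdot z}.$$

Draw $T$ independent points from $|\nu|$, and let $\nu'$ be their empirical measure weighted by the signs of $\nu$. Both Fourier transforms are $2\pi d$-periodic in each coordinate. Apply Lemma A.3 with $D=\pi d$ and $\eta=2^{-k}$, and apply Chebyshev's inequality to $\nu'(f)$. For some $T\le(nd2^k)^C$, there is a realization with
$$\|\widehat{\nu'}-\widehat\nu\|_\infty\le2^{-k},\qquad|\nu'(f)-\nu(f)|\le1 .$$
Let $K^\sharp$ be its support. For $\|G\|_{\mathcal A}\le2^k$,
$$\max_{K^\sharp}|f-G|\ge\nu'(f)-2^k\|\widehat{\nu'}\|_\infty\ge d/4-2\ge d/8 .\qquad\square$$

### A.8 Proof of Theorem 3.2

*Proof.* Constants in this proof may depend on $\gamma$, $\beta$ and the family.

**Upper bound.** Choose a grid as in condition 3 with $e_h\le\varepsilon/(3C_1)$. Sampling and multilinear interpolation are $1$-Lipschitz. Hence Assumption A.1 holds, $\varpi(r)\le C_1r$, and $H(r)\le C_1r^{-\gamma}$ for $r\le1$. The bound $\Lambda$ can be chosen independently of the grid.

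Apply Theorem 3.1 with $r=\varepsilon/(33C_1)$ and tolerance $\varepsilon/3$. The total error is at most $\varepsilon$. Since $\log n_*\le\min\{\log n,2H(r)\}=O(\varepsilon^{-\kappa})$, we have $L=O(\varepsilon^{-\kappa})$ and
$$\mathcal H\le C_1(4L/r)^\gamma+L=O(\varepsilon^{-\gamma(1+\kappa)}).$$
Equation (3) proves part (a).

**The equation.** Take one task, with $\iota(\tau)=1$, and $Q=[0,1]^2$. For $a\in C[0,1]$, put
$$\mathcal G^*(a)(t,x)=\max\{a(y):y\in[0,1],\ |y-x|\le t\}.$$
This is the Hopf–Lax solution of $\partial_tu=|\partial_xu|$, with $a$ extended by its endpoint values. The map $\mathcal G^*:C[0,1]\to C(Q)$ is $1$-Lipschitz, and $\mathcal G^*(a)(1,0)=\max a$.

**The initial conditions.** For $i\ge1$, set
$$d_i=16\lceil2^{\kappa i}/i\rceil,\qquad\rho_i=2^{-i}/d_i,\qquad k_i=\lceil\rho_i^{-\gamma}\rceil .$$
Let $b_i$ be the least power of two with $b_i\ge32k_i^2d_i^3$. Proposition A.8 gives sets $K_i^\sharp\subset\mathbb R^{n_i}$, where $n_i=(2b_i)^{d_i}$ is a power of two. Since $\log b_i=O(i)$ and $\kappa\le\gamma$,
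$$
\log n_i=O(2^{\kappa i}),\qquad\log\#K_i^\sharp=O(\rho_i^{-\gamma}).
\tag{18}
$$

Number the coordinates from $1$ to $n_i$. Let $E_iz$ be the piecewise linear function with value $z_j$ at $j/n_i$ and value $z_1$ at zero. The map $E_i$ is a linear isometry and preserves the maximum. Define
$$\mathcal K_i=\rho_iE_iK_i^\sharp,\qquad\mathcal K=\{0\}\cup\bigcup_{i\ge1}\mathcal K_i .$$
Each $\mathcal K_i$ is finite and lies in the ball of radius $2^{1-i}$ about zero. Thus $\mathcal K$ is compact.

**Entropy and sensors.** Fix $0<r\le1$. The ball of radius $r$ about zero covers all $\mathcal K_i$ with $2^{1-i}\le r$. At most $\log_2(2/r)$ indices remain, and each satisfies $2^i<2/r$. For each of them, (18) gives the following.

- If $r\ge4\rho_i$, property 2 provides an $r$-net in $\mathcal K_i$ of at most $n_i=\exp(O(r^{-\gamma}))$ points.
- If $r<4\rho_i$, the whole set $\mathcal K_i$ has $\exp(O(r^{-\gamma}))$ points.

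This verifies condition 2.

The grid of mesh $1/\max_{j\le i}n_j$ reconstructs $\mathcal K_1,\dots,\mathcal K_i$ exactly. On the rest of $\mathcal K$, its error is at most $2^{1-i}$. By (18) and $\kappa\le\beta$, condition 3 holds. The family therefore has type $(\gamma,\beta)$.

**Lower bound.** Let a model of size $\mathsf S$ have error at most $\varepsilon$ on $\mathcal K$. Choose the largest $i$ with $2^{-i-3}>\varepsilon$. The function
$$z\longmapsto\rho_i^{-1}\,\widehat{\mathcal G}\big(S_h(\rho_iE_iz),(1,0)\big)$$
approximates $f$ on $K_i^\sharp$ with error less than $d_i/8$. It is a one-hidden-layer network in $z$, because $S_h$ and $E_i$ are linear.

On $K_i^\sharp$, every preactivation has magnitude at most $D=3\mathsf S^2$. Replace $\sigma$ by a $2$-Lipschitz function $\widetilde\sigma$ that agrees with it on $[-D,D]$ and vanishes outside $[-2D,2D]$. Cauchy–Schwarz and Plancherel give
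$$\|\widetilde\sigma\|_{\mathcal A}\le C\|\widetilde\sigma\|_{H^1(\mathbb R)}\le C\mathsf S^3 .$$
There are at most $\mathsf S$ nonzero output parameters. These parameters and the basis values have magnitude at most $\mathsf S$. The displayed network therefore agrees on $K_i^\sharp$ with a function of Fourier norm at most $C\mathsf S^6/\rho_i$.

Property 3 of Proposition A.8 forces $C\mathsf S^6/\rho_i>2^{k_i}$. We have $\log(1/\rho_i)=O(i)$, $2^{-i}\asymp\varepsilon$, and
$$k_i\ge(2^id_i)^\gamma\ge2^{\gamma(1+\kappa)i}\,i^{-\gamma}.$$
Taking logarithms proves part (b). □

### A.9 Summary of the Theoretical Analysis

The median search uses $O(L)$ threshold levels within a distance comparable to the target accuracy, so it depends on the entropy at scale $\varepsilon/L$. Lemma A.6 shows that this entropy bounds the log-size, up to logarithmic factors. The tree construction divides a change of order $\varepsilon$ into about $L/\log(1/\varepsilon)$ steps and uses the entropy available at the scale of one step. For families of type $(\gamma,\beta)$, both arguments have $L$ of order $\varepsilon^{-\min\{\beta,\gamma\}}$ in the worst case, and so they give the same exponent.
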